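# On the extraction of energy from passive or non-expansive systems by passive loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** State feedback can extract the available energy of a passive linear system, but it may have to inject energy first. We ask how much can be extracted by a passive load with a limited reserve of energy. Let $\rho$ be the largest ratio of available energy to required energy. We show that, with a reserve of $\beta$ times the available energy, the extractable fraction is at least $1-(\sqrt{\rho}-\sqrt{(1-\rho)\beta})_+^2$. No controllability or observability is assumed. If $\rho<1$, or if the transfer function $H$ has $H(\xi)+H(-\xi)^T$ nonsingular, then no larger fraction can be guaranteed for all passive systems with that transfer function, even by nonlinear or time-varying loads that know the initial state. For every proper rational positive-real $H$, we determine whether some positive fraction can be guaranteed. Corresponding results are given for non-expansive systems.

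## I. Introduction

The available energy of a passive system is the supremum of the energy that can be drawn from its ports [1]. Hughes [2] computed it without assuming controllability or observability, and showed how to approach it by state feedback. In both circuit examples of [2], the optimal current and voltage satisfy $v=-i$. A unit resistor therefore does as well as any controller.

This is not typical. The optimal feedback may first push energy into the system and recover it later, which a passive load can do only if it is already charged. We therefore ask how much of the available energy a passive load can extract, and how much energy it must hold in order to extract all of it.

The answer is governed by the system's best round-trip efficiency $\rho$ as a store of energy. Suppose that $\rho<1$. With no reserve, the fraction $1-\rho$ of the available energy can be approached. With a reserve of $\rho/(1-\rho)$ times the available energy, all of it can be approached. We find the curve joining these two points, and prove that it is the best guarantee valid for all passive systems with the given transfer function. The extremal systems are uncontrollable, so the setting of [2], [3] is the natural one for the question.

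Section II collects notation and known facts. Section III states the results for passive systems (Theorems 5–9) and compares them with earlier work. The proofs occupy Sections IV–VI, and Section VII treats non-expansive systems. Two appendices contain supporting results.

## II. Notation and preliminaries

We write $a_+=\max(a,0)$, and $\mathbb C_+$ for the open right half-plane. The Euclidean norm is $|\cdot|$. The norm and inner product of $\mathcal L_2(0,\infty)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

For a real rational matrix $H$, let $H^\star(\xi)=H(-\xi)^T$. A square $H$ is *nonsingular* if its determinant is not identically zero. It is *positive-real* if it is analytic in $\mathbb C_+$ with non-negative definite Hermitian part there. We call $Z$ a *spectral factor* of $Z^\star Z$ if $Z$ is analytic and has full row rank throughout $\mathbb C_+$.

We consider real systems
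$$\mathcal B_s:\qquad \dot x=Ax+Bu,\qquad y=Cx+Du,\tag{1}$$
with $x(t)\in\mathbb R^d$, $u(t),y(t)\in\mathbb R^n$, and $u$ locally square integrable. The system is *minimal* if it is controllable and observable. Let
$$H(\xi)=D+C(\xi I-A)^{-1}B,\qquad R=D+D^T,\qquad J(t)=-\int_0^t u^Ty.$$
Thus $J(t)$ is the net energy extracted by time $t$.

The *available energy* $S_a(x_0)$ is the supremum of $J(t)$ over $t\ge0$ and trajectories with $x(0)=x_0$. The system is *passive* if $S_a$ is finite everywhere. The *required energy* $S_r(x_0)$ is the infimum of $-J(t)$ over $t\ge 0$ and trajectories with $x(0)=0$ and $x(t)=x_0$. It is infinite if $x_0$ is unreachable.

For symmetric $X$, let
$$\Omega(X)=\begin{bmatrix}-A^TX-XA&C^T-XB\\ C-B^TX&R\end{bmatrix}.$$
Every trajectory satisfies
$$u^Ty-\frac{d}{dt}\Big(\tfrac12x^TXx\Big)=\frac12\begin{bmatrix}x\\u\end{bmatrix}^T\Omega(X)\begin{bmatrix}x\\u\end{bmatrix}.\tag{2}$$
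When $R>0$, we also let
$$\Gamma(X)=-A^TX-XA-(C^T-XB)R^{-1}(C-B^TX).$$

**Lemma 1.** *If $\mathcal B_s$ is passive, then $H$ is positive-real and the following hold.*

1. *$S_a(x)=\frac12x^TX_-x$, where $X_-$ is the least $X\ge0$ with $\Omega(X)\ge0$. The nullspace of $X_-$ is the unobservable subspace.*
2. *If $R>0$, then $\Gamma(X_-)=0$.*
3. *$\Omega(X_-)=[L\;\;W]^T[L\;\;W]$ for real $L,W$ such that $W+L(\xi I-A)^{-1}B$ is a spectral factor of $H+H^\star$.*
4. *If $\mathcal B_s$ is minimal, then $S_r(x)=\frac12x^TX_+x$, where $X_+\ge X_->0$ and $\Omega(X_+)\ge0$. If also $R>0$, then $\Gamma(X_+)=0$.*

*Conversely, let $H$ be positive-real. Then $\mathcal B_s$ is passive if it is minimal, or if $(A,B)$ is stabilizable and $H+H^\star$ is nonsingular.*

*Proof.* See [2, Lemma 7 and Theorems 10, 12, 13]. The last assertion is the positive-real pair criterion of [2, Theorem 10]. In [2, Definition 8], condition (a) is positive-realness, condition (b) follows from stabilizability, and condition (c) is vacuous when $H+H^\star$ is nonsingular. ∎

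## III. Passive systems and passive loads

Suppose that a load connected to $\mathcal B_s$ can give up at most the energy $E$. Then $J(t)\ge-E$ at all times. This motivates the following optimal control problem.

**Definition 2 (Extractable energy).** For a *reserve* $E\ge0$, let $S(x_0,E)$ be the supremum of $J(t_1)$ over all $t_1\ge0$ and all trajectories satisfying
$$x(0)=x_0,\qquad J(t)\ge-E\quad(0\le t\le t_1).$$

Clearly $0\le S(x_0,E)\le S_a(x_0)$. The number $S(x_0,E)$ bounds the net gain of every passive load whose own available energy is at most $E$. The load may be nonlinear, time-varying, and designed with knowledge of $x_0$.

**Definition 3 (Round-trip efficiency).** Let $\mathcal B_s$ be passive. If $S_a(x_0)>0$, let $r(x_0)=S_a(x_0)/S_r(x_0)\in[0,1]$. Let $\rho$ be the supremum of these ratios, with $\rho=0$ if $S_a$ vanishes identically.

The number $\rho$ depends only on $H$. It is the largest eigenvalue of $X_+^{-1}X_-$ for a minimal realization, and is zero if $H$ is constant (note A.2).

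**Definition 4 (Guaranteed fraction).** For a proper positive-real $H$ and $\beta\ge0$, let
$$\eta_H(\beta)=\inf\frac{S(x_0,\beta S_a(x_0))}{S_a(x_0)}.$$
The infimum is over all passive systems (1) with transfer function $H$, and all states with $S_a(x_0)>0$. If there are none, we put $\eta_H(\beta)=1$.

The results are expressed through the function
$$f(\rho,\beta)=1-\Big(\sqrt\rho-\sqrt{(1-\rho)\beta}\Big)_+^2=\max_{0\le\sigma\le\beta}\Big[\big(\sqrt{1-\rho}+\sqrt{\rho\sigma}\big)^2-\sigma\Big].\tag{3}$$
The two expressions agree because $(\sqrt{1-\rho}+\sqrt{\rho\sigma})^2+(\sqrt\rho-\sqrt{(1-\rho)\sigma})^2=1+\sigma$. The function $f$ is continuous, and is non-increasing in $\rho$.

**Theorem 5.** *Let $\mathcal B_s$ be passive, $S_a(x_0)>0$ and $\beta\ge0$. Then*
$$S(x_0,\beta S_a(x_0))\ge f(\rho,\beta)\,S_a(x_0).$$
*Moreover, if $\rho<1$, then $\rho$ may be replaced in this inequality by $(\rho-r(x_0))/(1-r(x_0))$, which is at most $\rho$.*

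This bound comes from a linear time-invariant load. Only its initial state depends on $x_0$ and $\beta$.

**Theorem 6.** *Let $\mathcal B_s$ be passive and observable, with $R>0$, and let $\rho<\gamma<1$. In controller staircase coordinates (note A.2), let $X_+$ belong to the controllable part, and put*
$$P_+=X_-^{-1},\qquad P_-=\operatorname{diag}(X_+^{-1},0),\qquad \Pi=\frac{\gamma P_+-P_-}{1-\gamma},\qquad G=B-P_-C^T.$$
*Then $\Pi>0$, and the load with input $-u$, output $y$ and equations*
$$\dot z=Az+Bu+GR^{-1}(y-Cz-Du),\qquad y=-B^T\Pi^{-1}z-D^Tu\tag{4}$$
*has the following properties.*

1. *It is passive, with available energy at most $\frac12z^T\Pi^{-1}z$.*
2. *Given $x_0\ne0$ and $\beta\ge0$, let*
$$\mu=\frac{\gamma-r(x_0)}{1-r(x_0)},\qquad \kappa=\min\Big(1,\sqrt{\beta(1-\mu)/\mu}\Big),\qquad z_0=-\kappa\Pi X_-x_0.$$
*Then $\frac12z_0^T\Pi^{-1}z_0\le\beta S_a(x_0)$, and the interconnection of (1) and (4) started at $(x_0,z_0)$ satisfies*
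$$\liminf_{t\to\infty}J(t)\ge f(\mu,\beta)S_a(x_0).$$

The next theorem shows that more elaborate loads cannot improve the guarantee.

**Theorem 7.** *Let $H$ be proper and positive-real. If $\rho<1$, or if $H+H^\star$ is nonsingular, then*
$$\eta_H(\beta)=f(\rho,\beta)\qquad\text{for all }\beta\ge0.$$

For $\rho<1$, it follows that $\eta_H(0)=1-\rho$, and that $\eta_H(\beta)=1$ exactly when $\beta\ge\rho/(1-\rho)$. For $\rho=1$ and $H+H^\star$ nonsingular, no finite $\beta$ guarantees any positive fraction.

Whether $\eta_H$ is positive can be decided for every $H$. We use the scattering matrix $\Theta=(H-I)(H+I)^{-1}$. It is proper, has no poles in the closed right half-plane, and satisfies $\|\Theta\|_\infty\le1$.

**Theorem 8.** *Let $H$ be proper and positive-real. The following are equivalent:*

1. *$\eta_H(\beta)>0$ for some $\beta\ge0$.*
2. *There exists $c>0$ such that the unit resistors $y=-u$ give $J(\infty)\ge cS_a(x_0)$, for every passive system with transfer function $H$ and every $x_0$.*
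3. *The rank of $(I-\Theta^\star\Theta)(j\omega)$ is the same for all $\omega\in\mathbb R\cup\{\infty\}$.*

The last theorem characterises, for $R>0$, the individual systems that never need a reserve.

**Theorem 9.** *Let $\mathcal B_s$ be passive with $R>0$, and let $F=-R^{-1}(C-B^TX_-)$. The following are equivalent:*

1. *$S(x_0,0)=S_a(x_0)$ for all $x_0$.*
2. *$F^T(C+DF)+(C+DF)^TF\le0$.*
3. *For each $\epsilon>0$, there is a constant matrix $D_L$ with $D_L+D_L^T>0$ such that the load $y=-D_Lu$ gives $J(\infty)\ge(1-\epsilon)S_a(x_0)$ for all $x_0$.*

**Remark 10.** If $H+H^\star=0$, the proof of Theorem 8 shows that unit resistors extract everything, so $\eta_H=1$. Together with Theorem 7, this determines $\eta_H$ for every one-port. One multiport case is left without an exact value: $\rho=1$, with the rank in Theorem 8 constant and strictly between $0$ and $n$. There we prove only that $\eta_H>0$. △

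**Remark 11.** Let $0<\rho<1$, let $\mathcal B_s$ be minimal, and let $\rho_{\min}>0$ be the least eigenvalue of $X_+^{-1}X_-$. Theorem 5 gives
$$\frac{S(x_0,0)}{S_a(x_0)}\ge\frac{1-\rho}{1-r(x_0)}\ge\frac{1-\rho}{1-\rho_{\min}}>1-\rho.$$
So a state of greatest round-trip efficiency needs no reserve. Also, by note A.1, the value $\eta_H(0)$ can be approached only through uncontrollable systems. △

The closest earlier work is the theory of broadband matching, developed by Fano [4] and related to Nehari's theorem by Helton [5]. It optimises, over linear time-invariant networks, the worst ratio over frequency of delivered power to available power. MacMartin and Hall [6] obtained positive-real controllers from a related $\mathcal H_\infty$ power-flow problem. The square roots of the eigenvalues of $X_+^{-1}X_-$ are also well known, as canonical correlations [7] and as Hankel singular values of a phase function [8].

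For strictly passive systems, the lower bound $1-\rho$ at $\beta=0$ can be deduced from these theories. The load (4) is an observer-based matching controller in the style of [9], and we do not claim that its transfer function is new. To our knowledge, the new results are the dependence on the reserve, the converse for arbitrary loads, and Theorems 8 and 9.

More recently, Scruggs [10] expressed passivity-constrained $\mathcal H_2$ control as an infinite-dimensional convex program with convergent upper and lower bounds. That method treats one plant at a time, with linear time-invariant controllers initially at rest. A running energy constraint like that of Definition 2 appears in self-powered control [11], where the question is which feedback laws can be implemented. Pates [12] identified classes of networks whose optimal controllers are themselves networks. These works do not determine the fraction of the available energy that passivity of the controller can cost.

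We close the section with some examples. The first circuit in [2] has $H=1$ and hence $\rho=0$, so Theorems 5 and 9 show that static loads suffice. The second has $H+H^\star=0$ and is covered by Remark 10.

Now take $k>0$ and consider
$$\dot x_1=-x_1+kx_2+u,\qquad \dot x_2=-kx_2,\qquad y=x_1.$$
Its transfer function $1/(\xi+1)$ is the impedance of a resistor and a capacitor in parallel, and $\rho=1$. The solutions of $\Omega(X)\ge0$ are $X=\operatorname{diag}(1,p)$ with $p\ge k/4$. For $x_0=(0,\sqrt2)^T$, Lemmas 1 and B.2 give
$$S_a(x_0)=k/4,\qquad S(x_0,E)\le1+2\sqrt E.$$
Thus two states suffice to make the extractable fraction arbitrarily small.

Finally, add a series resistance, so that $H=\frac18+\frac1{\xi+1}$. The realization $A=-1$, $B=C=1$ has $X_-=\frac12$ and $X_+=2$, so $\rho=\frac14$. The guaranteed fractions for $\beta=0,\frac1{12},\frac13$ are exactly $\frac34,\frac{15}{16},1$.

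## IV. Construction of the load

*Proof of Theorem 6.* By note A.2, the largest eigenvalue of $P_-X_-$ is $\rho$. Hence $P_-\le\rho P_+$, so $\Pi>0$ and $\Delta:=P_+-P_->0$. Let
$$\Lambda(P)=AP+PA^T+(B-PC^T)R^{-1}(B-PC^T)^T.$$
Since $\Lambda(X^{-1})=-X^{-1}\Gamma(X)X^{-1}$, Lemma 1 gives $\Lambda(P_+)=0$. All blocks of $\Lambda(P_-)$ other than the leading one vanish by the staircase structure. The leading block vanishes by Lemma 1 applied to the controllable part. As $\Lambda$ is quadratic, it follows that
$$\Lambda(P_-+\theta\Delta)=\theta(\theta-1)\,\Delta C^TR^{-1}C\Delta\qquad(\theta\in\mathbb R).\tag{5}$$

**Condition 1.** Write $|a|_*^2=a^TR^{-1}a$. Along any trajectory of (4), put
$$p=\Pi^{-1}z,\qquad \nu=y-Cz-Du,\qquad g=G^Tp,\qquad h=B^Tp+Cz.$$
The output equation in (4) says that $Ru=-(\nu+h)$.

Take $\theta=-\gamma/(1-\gamma)$ in (5). Then $P_-+\theta\Delta=-\Pi$, $h-g=-\theta C\Delta p$, and $(\theta-1)/\theta=1/\gamma$. Therefore
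$$2p^TAz=|h|_*^2-\gamma^{-1}|h-g|_*^2.$$
It follows that
$$\begin{aligned}
2u^Ty+2p^T\dot z&=2u^T(\nu+h)+u^TRu+2p^TAz+2g^TR^{-1}\nu\\
&=-|\nu+h|_*^2+|h|_*^2-\gamma^{-1}|h-g|_*^2+2g^TR^{-1}\nu\\
&=-(1-\gamma)|\nu|_*^2-\gamma^{-1}|\gamma\nu+h-g|_*^2.
\end{aligned}$$
Integrating, and discarding non-negative terms, we obtain
$$2J(t)\ge-z(0)^T\Pi^{-1}z(0)+(1-\gamma)\int_0^t|\nu|_*^2.\tag{6}$$
The energy given up by the load is $-J(t)$, so condition 1 holds.

**Condition 2.** The interconnection is well posed, with $u=-R^{-1}(Cx+B^T\Pi^{-1}z)$. The error $\tilde x=x-z$ satisfies
$$\nu=C\tilde x,\qquad \dot{\tilde x}=\tilde A\tilde x,\qquad \tilde A=A-GR^{-1}C.$$
Comparing coefficients of $\theta$ in (5) gives $\tilde A\Delta+\Delta\tilde A^T=-\Delta C^TR^{-1}C\Delta$. Hence
$$\frac d{dt}\big(\tilde x^T\Delta^{-1}\tilde x\big)=-|\nu|_*^2.$$
Since $\Delta>0$ and $(C,\tilde A)$ is observable, $\tilde x(t)\to0$. Using $\Delta=(1-\gamma)(P_++\Pi)$ in (6), we find that
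$$2\liminf_{t\to\infty}J(t)\ge(x_0-z_0)^T(P_++\Pi)^{-1}(x_0-z_0)-z_0^T\Pi^{-1}z_0.\tag{7}$$

A change of coordinates $x\mapsto Tx$ replaces $P_\pm$ by $TP_\pm T^T$. So we may take $P_+=I$ and $P_-=\operatorname{diag}(\rho_i)$. Then $\Pi=\operatorname{diag}(\pi_i)$, where $\pi_i=(\gamma-\rho_i)/(1-\gamma)$. With the weights $w_i=x_{0,i}^2/|x_0|^2$, the definition of $z_0$ and inequality (7) give
$$\frac{z_0^T\Pi^{-1}z_0}{2S_a(x_0)}=\kappa^2\sum_iw_i\pi_i,\qquad
\frac{\liminf J(t)}{S_a(x_0)}\ge1-(1-\kappa)^2\sum_i\frac{w_i\pi_i}{1+\pi_i}.\tag{8}$$

The reachable subspace is the range of $P_-$, and $S_r(P_-a)=\frac12a^TP_-a$. So $r(x_0)$ is the weighted harmonic mean of the $\rho_i$ if $x_0$ is reachable, and is zero otherwise. In either case $r(x_0)\le\sum_i w_i\rho_i$, whence
$$\sum_iw_i\pi_i\le\frac{\gamma-r(x_0)}{1-\gamma}=\frac\mu{1-\mu}.$$
The function $\pi/(1+\pi)$ is increasing and concave, so the last sum in (8) is at most $\mu$. By the choice of $\kappa$, the first quantity in (8) is at most $\beta$, and the second is at least $1-(1-\kappa)^2\mu=f(\mu,\beta)$. ∎

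*Proof of Theorem 5.* If $\rho=1$, then $f(\rho,\beta)=0$ and there is nothing to prove. Let $\rho<1$. The number $(\rho-r)/(1-r)$ decreases as $r$ increases, and equals $\rho$ at $r=0$. So, by notes A.1 and A.3, it suffices to prove the stronger inequality for an observable system with $R>0$.

The trajectory in Theorem 6 satisfies $J(t)\ge-\beta S_a(x_0)$ for all $t$, by (6). Hence $S(x_0,\beta S_a(x_0))\ge f(\mu,\beta)S_a(x_0)$. Now let $\gamma$ decrease to $\rho$. ∎

## V. The worst case for a given transfer function

To prove Theorem 7, we attach uncontrollable modes that hold energy back and then release it suddenly. An unconstrained controller profits by charging the system before the release. Lemma B.2 limits how far a load with a small reserve can do the same.

*Proof of Theorem 7.* Theorem 5 gives $\eta_H(\beta)\ge f(\rho,\beta)$, which settles the case $\rho=0$. Let $\rho>0$, let $(A,B,C,D)$ be a minimal realization, and choose $x_*$ with
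$$X_-x_*=\rho X_+x_*,\qquad S_r(x_*)=1.\tag{9}$$
For $\tau>0$ and an integer $k\ge1$, put $\lambda=k/\tau$ and consider
$$\begin{aligned}
\dot x&=Ax+Bu+\lambda\zeta_kx_*,& y&=Cx+Du,\\
\dot\zeta_1&=-\lambda\zeta_1,&\dot\zeta_i&=\lambda(\zeta_{i-1}-\zeta_i)\quad(2\le i\le k).
\end{aligned}\tag{10}$$

This system is stabilizable and has transfer function $H$. If $H+H^\star$ is nonsingular, it is passive by Lemma 1. If $\rho<1$, the ports removed from the minimal realization in note A.3 can also be removed from (10) without changing $J$. The remaining system has $R>0$, so Lemma 1 again shows that (10) is passive.

We start (10) from $x=0$ and $\zeta=(1,0,\dots,0)^T$, and let $a$ be the available energy of this state. Then
$$\phi(t):=\lambda\zeta_k(t)=\frac{\lambda^kt^{k-1}e^{-\lambda t}}{(k-1)!}$$
is a probability density with mean $\tau$ and variance $\tau^2/k$. By Lemma B.2,
$$a\le a_*:=\sup_{c\ge0}\big[\rho(1+c)^2-c^2\big]=\frac\rho{1-\rho},$$
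where $a_*=\infty$ if $\rho=1$.

We claim that $a$ approaches $a_*$ for suitable choices of $\tau$ and $k$. Fix $c>0$ and $\epsilon>0$. Choose $\tau$, and an input on $[0,\tau]$, that steer the minimal system from $0$ to $cx_*$ at a cost of at most $c^2+\epsilon$. Continue this input on an interval $[\tau,t_1]$ by one that extracts at least $\rho(1+c)^2-\epsilon$ from the state $(1+c)x_*$.

Apply the combined input to (10). The contribution of $\zeta$ to the output is
$$\int_0^t\phi(s)\,Ce^{A(t-s)}x_*\,ds.$$
This is bounded on $[0,t_1]$, uniformly in $k$. As $k\to\infty$, it tends to $0$ for $t<\tau$ and to $Ce^{A(t-\tau)}x_*$ for $t>\tau$. By dominated convergence,
$$\liminf_{k\to\infty}a\ge\rho(1+c)^2-c^2-2\epsilon,$$
which proves the claim.

There is therefore a sequence of systems (10) along which $\rho/a\to1-\rho$. Apply Lemma B.2 with $E=\beta a$, and divide by $a$, to obtain
$$\eta_H(\beta)\le\max_{0\le\sigma\le\beta}\Big[\big(\sqrt{\rho/a}+\sqrt{\rho\sigma}\big)^2-\sigma\Big].$$
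By (3), the right-hand side tends to $f(\rho,\beta)$. ∎

When $H+H^\star$ is singular and $\rho=1$, the system (10) need not be passive. Theorem 8 therefore requires a different construction.

*Proof of Theorem 8.* We show that $3\Rightarrow2\Rightarrow1\Rightarrow3$.

**3 ⇒ 2.** Consider any passive system with transfer function $H$, started at $x_0$. Put $p=\frac12(y+u)$ and $q=\frac12(y-u)$, so that $-u^Ty=|q|^2-|p|^2$. Since $I+D$ is nonsingular, we may take $p$ as the input. Then $q=\Theta p+g$, where stable transfer functions are regarded as causal operators and $g$ is the response for $p=0$.

The unit resistors impose $p=0$ and extract $\|g\|^2$, which is finite by passivity. Let $Z$ be a spectral factor of $I-\Theta^\star\Theta$; one exists because this matrix is non-negative definite on the imaginary axis [13]. Then
$$S_a(x_0)=\sup_{p\in\mathcal L_2}\big(\|\Theta p+g\|^2-\|p\|^2\big)=\|g\|^2+\sup_{p\in\mathcal L_2}\big(2\langle g,\Theta p\rangle-\|Zp\|^2\big).\tag{11}$$
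To see the first equality, note that $\|\Theta p+g\|^2-\|p\|^2=J(\infty)$. Also, setting $p=0$ after time $t_1$ gives $J(\infty)\ge J(t_1)$. The second equality is Parseval's identity.

If $H+H^\star=0$, the term $\|Zp\|^2$ is absent. Finiteness of (11) then forces $S_a(x_0)=\|g\|^2$.

Otherwise, $Z$ is proper and stable, since it is bounded on the imaginary axis. By condition 3, it has full row rank on the closed right half-plane and at infinity. So it has a proper stable right inverse $Z^\dagger$ [14].

For $p\in\mathcal L_2$, the function $p_0=p-Z^\dagger Zp$ satisfies $Zp_0=0$. Considering multiples of $p_0$ in (11) shows that $\langle g,\Theta p_0\rangle=0$. Hence $\langle g,\Theta p\rangle\le\|g\|\,\|Z^\dagger\|_\infty\|Zp\|$, and
$$S_a(x_0)\le\big(1+\|Z^\dagger\|_\infty^2\big)\|g\|^2.$$
The constant depends only on $H$.

**2 ⇒ 1.** The resistors keep $J(t)\ge0$, so $\eta_H(0)\ge c$.

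**1 ⇒ 3.** Suppose that the rank is not constant, and let $(A,B,C,D)$ be a minimal realization. Applying Lemma 1 to the transposed system gives $P>0$ and real $M,V$ such that
$$-AP-PA^T=MM^T,\qquad B-PC^T=MV^T,\qquad R=VV^T.$$
Moreover, $Y(\xi)=V+C(\xi I-A)^{-1}M$ has full column rank $\ell\ge1$ as a rational matrix, and $YY^\star=H+H^\star$. Consider
$$\dot x=Ax+Bu+Mv,\qquad y=Cx+Du+Vv,\tag{12}$$
where $v$ is the output of an asymptotically stable autonomous linear system. Direct expansion gives
$$\frac d{dt}\Big(\tfrac12x^TP^{-1}x\Big)=u^Ty+\tfrac12|v|^2-\tfrac12\big|v+V^Tu-M^TP^{-1}x\big|^2.$$
Since $v\in\mathcal L_2$, the combined system is passive. Its transfer function is $H$. We start it with $x(0)=0$.

*Choice of $v$.* Let $\tilde Y=(I+H)^{-1}Y$, which is the transfer function from $v$ to $y$ when $u=-y$. This closed loop is asymptotically stable, because it is observable and its free outputs are square integrable.

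We have $I-\Theta\Theta^\star=2\tilde Y\tilde Y^\star$. On the imaginary axis and at infinity, this matrix has the same rank as $I-\Theta^\star\Theta$. So $\tilde Y(j\omega)v_0=0$ for some $\omega\in\mathbb R\cup\{\infty\}$ and $v_0\ne0$. We take $v_0$ real if $\omega$ is $0$ or $\infty$.

If $\omega=\infty$, then $Vv_0=0$, and we let $v_k(t)=ke^{-kt}v_0$. System (12) then has the form (14) of Appendix B, with $w=Mv_k$.

If $\omega$ is finite, the steady-state response of the closed loop to $e^{j\omega t}v_0$ has $u=y=0$. So there is a complex vector $b$ with
$$j\omega b=Ab+Mv_0,\qquad Cb+Vv_0=0.$$
Let $\psi_k(t)=e^{(j\omega-1/k)t}$ and $v_k=\Re(\psi_kv_0)$. In the variable $x-\Re(\psi_kb)$, system (12) has the form (14), with initial state $-\Re b$ and $w=k^{-1}\Re(\psi_kb)$.

In both cases, the initial state and $\int_0^\infty|w|$ are bounded independently of $k$. Let $a_k$ be the available energy of the chosen state of the combined system. Lemma B.1 gives a constant $c$, independent of $k$, such that
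$$a_k\,\eta_H(\beta)\le2c\sqrt{\beta a_k}+c^2.$$
It remains to show that $a_k\to\infty$.

*Growth of $a_k$.* Take a rational right inverse of $Y^\star$ and clear denominators. This gives a polynomial matrix $U$ and a nonzero scalar polynomial $\chi$ such that $Y^\star U=\chi I$, and such that
$$U_1=(\xi I-A)^{-1}BU,\qquad U_2=(-\xi I-A^T)^{-1}C^TU$$
are polynomial. Let $\varphi$ be a smooth $\mathbb R^\ell$-valued function with compact support in $(0,\infty)$. Put $u=U(\frac d{dt})\varphi$ and $h=\chi(\frac d{dt})\varphi$.

The state response to $u$ alone is $U_1(\frac d{dt})\varphi$, which has compact support. Since $U^\star(H+H^\star)U=\chi^\star\chi I$, Parseval's identity shows that this response contributes $\frac12\|h\|^2$ to $\int_0^\infty u^Ty$.

Next, $p=U_2(\frac d{dt})\varphi$ satisfies $-\dot p=A^Tp+C^Tu$ and $M^Tp+V^Tu=h$. Integration by parts then shows that the response to $v_k$ alone contributes $\langle h,v_k\rangle$. Thus
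$$a_k\ge-\langle h,v_k\rangle-\tfrac12\|h\|^2.$$

The functions $h$ form a subspace of $\mathcal L_2(0,\infty)$. Its orthogonal complement $\mathcal N$ consists of solutions of $\chi(-\frac d{dt})g=0$, and so is finite-dimensional. Taking the supremum over $h$ gives
$$a_k\ge\tfrac12\operatorname{dist}(v_k,\mathcal N)^2.$$
For either choice of $v_k$, we have $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to0$ weakly. Hence $\operatorname{dist}(v_k,\mathcal N)/\|v_k\|\to1$, so $a_k\to\infty$. Therefore $\eta_H(\beta)=0$ for every $\beta$. ∎

## VI. Static loads

*Proof of Theorem 9.* Let $\delta=u-Fx$. Since $\Gamma(X_-)=0$, identity (2) gives
$$J(t)=S_a(x_0)-S_a(x(t))-\tfrac12\int_0^t\delta^TR\delta.\tag{13}$$

**1 ⇒ 2.** Choose trajectories from $x_0$ with $J_k\ge0$ on $[0,t_k]$ and $J_k(t_k)\to S_a(x_0)$. Set their inputs to zero after $t_k$, so that $J_k$ is constant from then on.

By (13), $\|\delta_k\|\to0$, and $S_a(x_k(t))\le S_a(x_0)$ for all $t\ge0$. Since $\dot x_k=(A+BF)x_k+B\delta_k$, passing to the limit gives
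$$S_a\big(e^{(A+BF)t}x_0\big)\le S_a(x_0).$$
By (13), the derivative of the left-hand side at $t=0$ is $x_0^TF^T(C+DF)x_0$. This must be non-positive, and $x_0$ is arbitrary.

**2 ⇒ 3.** Condition 2 says that $|(C+DF+F)x|\le|(C+DF-F)x|$ for all $x$. So there is a matrix $K$ of norm at most one with
$$C+DF+F=K(C+DF-F).$$
For $0<\lambda<1$, impose $y+u=\lambda K(y-u)$. This is the load $y=-D_Lu$ with $D_L=(I-\lambda K)^{-1}(I+\lambda K)$. It satisfies
$$-4u^Ty\ge(1-\lambda^2)|y-u|^2.$$
Hence $D_L+D_L^T>0$, the interconnection is well posed, and $u,y\in\mathcal L_2$. The observable part of the state therefore tends to zero, and so does $S_a(x(t))$.

Substituting $u=Fx+\delta$ and $y=(C+DF)x+D\delta$ gives
$$\big[(D+I)-K(D-I)\big]\delta=-(1-\lambda)K(y-u).$$
The matrix on the left is nonsingular, because $|(D+I)a|^2-|(D-I)a|^2=2a^TRa>0$ for $a\ne0$. Consequently
$$\tfrac12\delta^TR\delta\le c(1-\lambda)(-u^Ty)$$
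for a constant $c$ independent of $\lambda$ and $x_0$. Now (13) gives $S_a(x_0)\le(1+c(1-\lambda))J(\infty)$, and we take $\lambda$ close to one.

**3 ⇒ 1.** These loads keep $J(t)\ge0$. ∎

## VII. Non-expansive systems

Now allow $y(t)\in\mathbb R^m$ in (1), and let $J(t)=\int_0^t(|y|^2-|u|^2)$. Define $S_a$, $S_r$, $S$, $r$ and $\rho$ from this $J$ as before. The system is *non-expansive* if $S_a$ is finite everywhere. Define $\eta_H$ as in Definition 4, with non-expansive systems in place of passive ones.

**Theorem 12.** *Let $\mathcal B_s$ be non-expansive, with transfer function $H$, and let $\beta\ge0$.*

1. *Both inequalities of Theorem 5 hold.*
2. *If $\rho<1$, or if $I-H^\star H$ is nonsingular, then $\eta_H(\beta)=f(\rho,\beta)$.*
3. *$\eta_H(\beta)>0$ if and only if $(I-H^\star H)(j\omega)$ has the same rank for all $\omega\in\mathbb R\cup\{\infty\}$.*

*Proof.* We use the transformations of [2, Section VII]. If $m<n$, append outputs that are identically zero. If $m>n$, append inputs that affect neither $x$ nor $y$; using these inputs can only decrease $J(t)$. Neither step changes $S_a$, $S_r$, $S$, or the conditions on $I-H^\star H$.

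For the resulting square system, the average of $\det(I-\Sigma D)$ over all diagonal matrices $\Sigma$ with diagonal entries $\pm1$ is one. So we can choose such a $\Sigma$ with $\Sigma-D$ nonsingular.

Put $\hat u=\Sigma u-y$ and $\hat y=\Sigma u+y$. Then $\hat u^T\hat y=|u|^2-|y|^2$, so we obtain a passive system with the same state and the same $J$. Its scattering matrix is $H\Sigma$, and its transfer function $\hat H$ satisfies
$$\hat H+\hat H^\star=2(\Sigma-H^\star)^{-1}(I-H^\star H)(\Sigma-H)^{-1}.$$
All the lower bounds now follow from Theorems 5 and 8.

These transformations preserve minimality. Each example in Section V was obtained, in suitable coordinates, by adding the output of an autonomous system to the state equation of a minimal realization. That operation commutes with the transformations above. So the examples for $\hat H$ come from non-expansive systems with the original transfer function, and the upper bounds follow. ∎

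## Appendix A. Reductions

Throughout this appendix, $\mathcal B_s$ is passive.

**A.1.** Let $\hat x=T_1x$ be the state of the observable part of $\mathcal B_s$. The output is determined by $u$ and $T_1x_0$. So $S_a(x_0)$ and $S(x_0,E)$ equal the corresponding quantities for the observable part at $T_1x_0$.

The required energy of the observable part at $\hat x$ is the infimum of $S_r(x)$ over $T_1x=\hat x$. Hence passing to the observable part preserves $\rho$ and cannot decrease $r(x_0)$.

**A.2.** Let $\mathcal B_s$ be observable. In controller staircase coordinates,
$$A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad C=\begin{bmatrix}C_1&C_2\end{bmatrix},$$
and $(A_{11},B_1,C_1,D)$ is a minimal realization of $H$. A trajectory that starts in the reachable subspace stays there. So on that subspace $S_a$ and $S_r$ agree with those of the minimal realization, and outside it $r=0$.

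Thus $\rho$ is the largest eigenvalue of $X_+^{-1}(X_-)_{11}$, where $X_+$ and the leading block $(X_-)_{11}$ are the two matrices of Lemma 1 for the minimal realization. If $H$ is constant, then $\rho=0$.

**A.3.** Let $\mathcal B_s$ be observable with $\rho<1$, and let $Rb=0$. Then $\Omega(X)\ge0$ implies $XBb=C^Tb$. Applying this to $X_-$, and to $X_+$ for the controllable part, gives
$$S_a(Bb)=S_r(Bb)=\tfrac12b^TCBb.$$
Since $\rho<1$, this number is zero. As $X_->0$, we obtain $Bb=0$ and then $C^Tb=0$.

Let the columns of $N$ be an orthonormal basis for the range of $R$. It follows that $\dot x$ and $u^Ty$ depend on $u$ only through $N^Tu$. So the observable system $(A,BN,N^TC,N^TDN)$ has the same $S_a$, $S_r$ and $S$, and it satisfies $N^TRN>0$. If $R=0$, then $C=0$ and the state space is trivial.

## Appendix B. Systems with an internal source

Let $(A,B,C,D)$ be minimal and passive, with $S_a$, $S_r$ and $X_\pm$ as in Lemma 1. For a continuous integrable function $w$, consider
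$$\dot x=Ax+Bu+w,\qquad y=Cx+Du.\tag{14}$$
By (2), for almost all $t$,
$$\frac d{dt}\big(J+S_a(x)\big)\le x^TX_-w,\qquad \frac d{dt}\big(J+S_r(x)\big)\le x^TX_+w.\tag{15}$$

Both lemmas use the following fact. If $\Psi\ge0$ is absolutely continuous and $\dot\Psi\le2g\sqrt\Psi$ with $g\ge0$, then
$$\sqrt{\Psi(t)}\le\sqrt{\Psi(0)}+\int_0^tg.$$
This follows by differentiating $\sqrt{\Psi+\epsilon}$ and letting $\epsilon\to0$.

**Lemma B.1.** *Let $c=\sqrt{S_a(x(0))}+\int_0^\infty\sqrt{S_a(w(t))}\,dt$. If $J\ge-E$ on $[0,t_1]$, then $J(t_1)\le2c\sqrt E+c^2$.*

*Proof.* On $[0,t_1]$, the function $\Psi=E+J+S_a(x)$ is at least $S_a(x)$. By (15) and the Cauchy–Schwarz inequality, $\dot\Psi\le2\sqrt{S_a(w)}\sqrt\Psi$. Hence $E+J(t_1)\le\Psi(t_1)\le(\sqrt E+c)^2$. ∎

**Lemma B.2.** *Let $x_*$ satisfy (9), let $x(0)=0$, and let $w=\phi x_*$, where $\phi\ge0$ and $\int_0^\infty\phi=1$. If $J\ge-E$ on $[0,t_1]$, then*
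$$J(t_1)\le\max_{0\le s\le E}\big[\rho(1+\sqrt s)^2-s\big].$$

*Proof.* Let $\alpha=\frac12x_*^TX_+x$ and $q(t)=2\int_0^t\phi\alpha$. The vector $x-\alpha x_*$ is orthogonal to $x_*$ with respect to both $X_+$ and $X_-$. Since $X_+\ge X_-$, it follows that
$$S_r(x)\ge\alpha^2,\qquad S_r(x)-S_a(x)\ge(1-\rho)\alpha^2.$$
By (15), we have $J+S_r(x)\le q$, and the function $\Phi=J+S_a(x)-\rho q$ is non-increasing.

Let $s$ be the maximum of $\alpha^2-q$ on $[0,t_1]$, attained at $t_0$. Then $s\ge0$, since $\alpha(0)=q(0)=0$. Also $s\le E$, since $\alpha^2-q\le-J$. At $t_0$,
$$\Phi\le(1-\rho)q-\big(S_r(x)-S_a(x)\big)\le-(1-\rho)s.$$
The same bound therefore holds at $t_1$, and so
$$J(t_1)\le\rho\,q(t_1)-(1-\rho)s=\rho\big(s+q(t_1)\big)-s.$$
Finally, $\alpha^2\le s+q$ on $[0,t_1]$, so $\dot q\le2\phi\sqrt{s+q}$ there. Hence $s+q(t_1)\le(\sqrt s+1)^2$, and the result follows. ∎
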